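# Distributionally Robust Regression and Second-Order Cone Programming in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that group distributionally robust (GDR) least squares with $m$ groups, $d$ parameters and stacked design matrix $A$ can be solved to relative error $\varepsilon$ in time $\widetilde O(\mathrm{nnz}(A)+md+d^{2.5})$. The dependence on $1/\varepsilon$ is polylogarithmic, and no condition number appears. The same bound holds for second-order cone programs with cones of arbitrary dimension, up to logarithms of the usual radius ratio. On tall dense inputs this is nearly linear time, which was previously available for linear programs and for constraints of bounded dimension. The algorithm is an interior point method with $\widetilde O(\sqrt d)$ iterations that reads each input entry polylogarithmically many times on average. It carries an explicit ellipsoid that defines block Lewis weights, and it uses triangular coordinates in which the rotation of a cone constraint is negligible.

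## 1 Introduction

Suppose that data come from $m$ groups, and that group $i$ has design matrix $A_{S_i}$ and responses $b_{S_i}$, with any normalization absorbed. Ordinary least squares minimizes the total error. The GDR problem protects the worst-off group:

$$\min_{x\in\mathbb R^d}\ \max_{i\in[m]}\ \|A_{S_i}x-b_{S_i}\|_2 .\tag{1.1}$$

Let $A\in\mathbb R^{n\times d}$ be the stacked matrix and $\omega$ the matrix multiplication exponent. Least squares can be solved to high accuracy in time $\widetilde O(\mathrm{nnz}(A)+d^\omega)$ [CW13, NN13]. Manoj and Patel [MP26] solve (1.1) with $\widetilde O(\min\{d,m\}^{1/3}\varepsilon^{-2/3})$ linear systems. They ask for a high-accuracy solver, and more ambitiously for an extension of the Lee–Sidford theory of linear programming to convex quadratic programs. They also point out that amortization across iterations might lower the running time.

These questions lead to a basic one: *does robust regression cost more than reading the data?* There are three obstacles to showing that it does not.

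**Few iterations do not give a small running time.** A method that reads all of $A$ in each of $d^{1/3}$ or $\sqrt d$ iterations is polynomially slower than least squares.

**Cone constraints rotate.** When the iterate moves, the Hessian of a linear constraint only changes by a scalar. The nearly linear time algorithms for linear programming [BLSS20, BLL+21] use this to control their weights, through a contraction argument with only a $1/\mathrm{polylog}$ margin. The Hessian of a cone constraint also rotates, and that effect is of the same order as the rescaling.

**Cones are large.** One constraint can contribute a rank-$d$ term to the Hessian and hold much of the input. So it does not suffice to show that few constraints change in each iteration.

### 1.1 Our Results

We count every row as having at least one nonzero, so $\mathrm{nnz}(A)\ge n$.

**Theorem 1 (Robust regression).** *For $\varepsilon\in(0,1)$, a randomized algorithm returns, with high probability, a $(1+\varepsilon)$-approximate minimizer of (1.1) in time*

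$$\big(\mathrm{nnz}(A)+md+d^{2.5}\big)\cdot\mathrm{polylog}(nd/\varepsilon).$$

The bound is nearly linear once $\mathrm{nnz}(A)\ge d^{2.5}$ and the average group has at least $d$ nonzeros. For dense data it suffices that $n\ge d^{1.5}$, whatever the number and sizes of the groups.

Theorem 1 follows from a result about the rotated second-order cones

$$\mathcal L^k=\{(a,s,b)\in\mathbb R\times\mathbb R^k\times\mathbb R:\ \|s\|_2^2\le 2ab,\ a,b\ge0\},\qquad k\ge 0 .$$

**Theorem 2 (Second-order cone programming).** *Let $\mathcal F=\{x\in\mathbb R^d: b_i-A_ix\in\mathcal L^{k_i}\text{ for all }i\in[m]\}$, and let $A\in\mathbb R^{n\times d}$ stack the $A_i$. Suppose we are given a strictly feasible point $x_0$, an invertible matrix $R$ and a number $\kappa\ge2$ with*

$$x_0+R\,\mathbb B\subseteq\mathcal F\subseteq x_0+\kappa R\,\mathbb B,$$

*where $\mathbb B$ is the unit ball. For $c\in\mathbb R^d$ and $\varepsilon\in(0,1)$, a randomized algorithm returns, with high probability, a point $\hat x\in\mathcal F$ with $c^\top\hat x\le\min_{x\in\mathcal F}c^\top x+\varepsilon\|R^\top c\|_2$. It uses $\widetilde O(\sqrt d)$ iterations and time*

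$$\big(\mathrm{nnz}(A)+md+d^{2.5}\big)\cdot\mathrm{polylog}(nd\kappa/\varepsilon).$$

This includes convex quadratically constrained programs given in factored form, because $\frac12\|Ux\|_2^2+a^\top x\le\tau$ says that $(\tau-a^\top x,Ux,1)$ lies in a cone.

| Algorithm | Problems | Running time |
|---|---|---|
| [MP26] | (1.1) | $\min\{d,m\}^{1/3}\varepsilon^{-2/3}(\mathrm{nnz}(A)+d^\omega)$ |
| Logarithmic barrier [NN94] | all cone dimensions | $\sqrt m\,(\mathrm{nnz}(A)+d^\omega)$ |
| Cutting planes [JLSW20] | all cone dimensions | $d\cdot\mathrm{nnz}(A)+d^3$ |
| [LPT+25] | blocks of bounded dimension | $nd+d^{11}$ |
| [BLL+21] | linear programs | $nd+d^{2.5}$ |
| **This paper** | **all cone dimensions** | $\mathrm{nnz}(A)+md+d^{2.5}$ |

*Table 1. Polylogarithmic factors are omitted. The first two rows charge $\mathrm{nnz}(A)+d^\omega$ per linear system.*

**Remark 1.1 (Model).** Time means operations on real numbers. Elementary functions and uniform or Gaussian samples have unit cost. We do not analyze bit complexity. From fast matrix multiplication we use only $\omega<2.4$.

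### 1.2 Prior Results, Connections, and Open Problems

**Iteration bounds.** Lee and Sidford [LS19] solve linear programs in $\widetilde O(\sqrt d)$ iterations. Song and Zhang [SZ26] extend their barrier to spectrahedra, which already gives this iteration count for second-order cones. Their solver takes about $n^{\omega}+n^2d^{1.5}$ time on a general $n\times n$ matrix inequality. Our contribution is the running time. Like [SZ26], we describe weights through an ellipsoid and use convexity along exponential curves. Our weights are a regularized form of block Lewis weights [JLLS23, MO25].

**Robust interior point methods.** We borrow several devices from this literature:

- the hyperbolic cosine potential [CLS19, LSZ19];
- steps constrained in both $\ell_2$ and $\ell_\infty$ [LS19];
- sampled steps whose infeasibility is corrected later, and the hiding of a data structure's randomness [BLSS20, BLN+20, BLL+21];
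- sampling from a tree of sketches [DLY21].

For linear programs our bound equals that of [BLL+21]. Liu, Peng, Tang, Weng and Yang [LPT+25] treat tall problems whose blocks are general convex sets of bounded dimension.

Three ingredients are new: a rescaling that suppresses rotation, a joint centering step for the point and the ellipsoid, and a random low-rank update of the ellipsoid. With them we need no separate data structures for leverage scores or matrix inverses.

**Open problems.** We do not know whether the term $md$ can be removed when groups are small and sparse, or whether $d^{2.5}$ can be lowered to $d^\omega$ for general cones. Our theorem does not give the same bound for the interpolating objectives of [MP26], whose conic form has an extra variable for each group.

### 1.3 Paper Outline

Section 2 sketches the argument. Section 3 defines the weights and the notion of centrality. Section 4 shows that the point and the ellipsoid can be centered together. Section 5 gives three sampling tools, and Section 6 analyzes one iteration. Section 7 proves Theorems 1 and 2.

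## 2 Technical Overview

**Notation.** An unmarked norm is the Euclidean or operator norm. We call constraint $i$ a *block* and write $s_i(x)=b_i-A_ix$. A vector in a block has three parts $(\delta_1,\delta_2,\delta_3)$, of which the first and last are scalars.

Let $M=(\mathrm{nnz}(A)+md+d^2)\kappa/\varepsilon$ and set

$$\ell=\lceil c_0\log M\rceil,\quad C=\ell^{c_1},\quad K=\ell^{c_2},\quad \beta=\ell^{-c_3},\quad \lambda=\beta^{-2},\quad \alpha=\beta^4,\quad \Lambda=\beta^{-7}.$$

The large integer constants are chosen in the order $c_1,c_2,c_3,c_0$. We use three levels of precision.

- The exponent in $\ell^{O(1)}$ depends on none of the $c_i$.
- We write $a\lesssim b$ if $a\le \ell^{c}b$ with $c$ depending only on $c_1,c_2$. A factor $\beta$ therefore absorbs any factor hidden by $\lesssim$.
- The notation $\widetilde O$ hides any fixed power of $\ell$.

Since $c_0$ is chosen last, every quantity $\widetilde O(M^{O(1)})$ below is at most $e^{\ell/100}$. The abbreviation *w.h.p.* means with failure probability at most $e^{-\ell/2}$.

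### 2.1 Carrying an Ellipsoid

Besides primal and dual points, we store a matrix $L$ for which $x+L\mathbb B$ is roughly inscribed in $\mathcal F$. The weight of a block is an explicit function of how close it comes to this ellipsoid. These are block Lewis weights when a certain $d\times d$ matrix $G$ equals $I$. We only require $G\approx I$ in operator norm, which can be tested with $\widetilde O(d)$ sampled rows.

### 2.2 Centering the Point and the Ellipsoid Together

Correcting $L$ changes the weights and so disturbs $x$. Correcting $x$ disturbs $G$. If the blocks only rescaled, convexity would show that the combined correction still makes progress.

We normalize each cone by a *triangular* automorphism. Its diagonal describes rescaling, and its strictly upper triangular part describes rotation. Conjugation by $\mathrm{diag}(1,CI,C^2)$ keeps the diagonal and shrinks the rest by $C$. The margin given by convexity does not depend on $C$, so a polylogarithmic $C$ makes rotation harmless.

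### 2.3 Touching Few Rows

Each block receives a base weight proportional to the cost of reading it, and these weights sum to $d$. A step of bounded weighted norm then moves an average part of the input by $1/\sqrt d$. We reread a block with probability proportional to its movement, so $\sqrt d$ steps cost $\widetilde O(1)$ passes.

The desired correction to $L$ may have full rank. We replace it by a nearly unbiased estimate that has rank above $k$ with probability $O(k^{-1/2})$. Applying it takes $\widetilde O(d^2)$ expected time.

## 3 Cone Geometry and Block Weights

### 3.1 Triangular Coordinates

Put $\mathbf e=(1,0,1)$ and $\det(a,s,b)=ab-\|s\|^2/2$. For an interior point $(a,s,b)$ of the cone, let $q=s/b$ and $g=a-\|s\|^2/(2b)$, and define

$$T(a,s,b)=\begin{pmatrix}1/g&&\\&I/\sqrt{gb}&\\&&1/b\end{pmatrix}\begin{pmatrix}1&-q^\top&\|q\|^2/2\\&I&-q\\&&1\end{pmatrix}.$$

This matrix preserves the cone, sends $(a,s,b)$ to $\mathbf e$, and divides $\det$ by $gb=\det(a,s,b)$. Matrices of this form make up a group, and each is determined by its preimage of $\mathbf e$.

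Let $B_i=T(s_i(x))A_i$. If $x$ moves by $\Delta$ and $\delta=B_i\Delta$, the normalized slack becomes $\mathbf e-\delta$. By the group property, $B_i$ becomes $T(\mathbf e-\delta)B_i$. For small $\delta$,

$$T(\mathbf e-\delta)=I+\begin{pmatrix}\delta_1&\delta_2^\top&0\\&\frac12(\delta_1+\delta_3)I&\delta_2\\&&\delta_3\end{pmatrix}+O(\|\delta\|^2).\tag{3.1}$$

### 3.2 Weights and Centrality

Split each block into *chunks*. The first and last rows form one chunk. The other rows are grouped greedily into chunks with $O(d)$ rows and $O(d)$ nonzeros. Let block $i$ have $N_i$ chunks, and let $N=\sum_iN_i$. Allowing empty chunks, we may assume

$$d\le N=O(d+m+\mathrm{nnz}(A)/d).$$

The subscript $[j]$ denotes restriction to chunk $j$. An index $i$ in the same formula denotes the block containing that chunk. After $O(dN_i)$ preprocessing, each $B_{[j]}$ and its transpose can be applied in time $O(d)$, since a middle chunk is sparse plus rank one.

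Define the base weights $\nu_i=dN_i/N$, which sum to $d$ and exceed $2^{-\ell}$. Put $\psi_i(\sigma)=\nu_i\sigma+\sigma^\ell$.

A *state* consists of a strictly feasible $x$, dual vectors $y_i$, an invertible $L\in\mathbb R^{d\times d}$ and an objective vector $\hat c$. With $x_{\rm init}$ the starting point and $\mathbf C=\mathrm{diag}(1,CI,C^2)$, let

$$\chi_i=\Big(\frac{\det s_i(x_{\rm init})}{\det s_i(x)}\Big)^{1/\ell},\qquad \widehat B_i=\chi_i\mathbf CB_iL,\qquad \sigma_i=\|\widehat B_i\|_F^2,\qquad w_i=\nu_i+\sigma_i^\ell .$$

Write $\sigma_i=\sigma_{i1}+\sigma_{i2}+\sigma_{i3}$ according to the three groups of rows. For a block vector $\delta$ and a symmetric matrix $E$, define

$$\Theta(\delta)=\mathrm{diag}\big(\delta_1,\tfrac12(\delta_1+\delta_3)I,\delta_3\big)+\tfrac1\ell(\delta_1+\delta_3)I,$$

$$\Psi^i(\delta,E)=\nu_i(\delta_1+\delta_3)+\psi_i\big(\|e^{\Theta(\delta)}\widehat B_ie^{E/2}\|_F^2\big).$$

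All derivatives of $\Psi^i$ are taken at $(0,0)$. Its first derivatives give

$$z_i^\star:=\nabla_\delta\Psi^i=(z^\star_{i1},0,z^\star_{i3}),\qquad G:=\sum_i\nabla_E\Psi^i=\sum_i\psi_i'(\sigma_i)\widehat B_i^\top\widehat B_i,$$

where

$$z^\star_{ik}=\nu_i+\psi_i'(\sigma_i)\big(2\sigma_{ik}+\sigma_{i2}+2\sigma_i/\ell\big)\qquad(k=1,3).\tag{3.2}$$

The factor $\chi_i$ is there to produce the last term of (3.2), which keeps $z^\star_{i1}$ and $z^\star_{i3}$ comparable. Denote the Hessian blocks by $\Psi^i_{\delta\delta},\Psi^i_{\delta E},\Psi^i_{E\delta},\Psi^i_{EE}$, and set

$$D_i=\mathrm{diag}(z^\star_{i1},z^\star_{i1}I,z^\star_{i3})+\Psi^i_{\delta\delta},\qquad H=\sum_iB_i^\top D_iB_i .$$

The matrix $D_i$ is block diagonal over chunks and scalar on the middle rows. Finally, define the normalized dual vector, its error, and the residual:

$$z_i=T(s_i(x))^{-\top}y_i,\qquad r_i=\frac{z_i-z_i^\star}{w_i},\qquad f=\hat c+\sum_iA_i^\top y_i=\hat c+\sum_iB_i^\top z_i .$$

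**Definition 3.1.** A state is *centered* if $\|r_i\|\le\beta$ and $\chi_i\in[1/3,3]$ for all $i$, $\|G-I\|\le\beta$, and $\|L^\top f\|\le\alpha\beta$.

**Lemma 3.2.** *A centered state has the following properties.*

1. *$\sigma_i\le2$ and $\sum_iw_i\le2d$.*
2. *The numbers $\psi_i'(\sigma_i)$, $z^\star_{i1}$ and $z^\star_{i3}$ lie in $[w_i,O(\ell)w_i]$.*
3. *The Hessian of $\Psi^i$ is positive semidefinite, and $w_iI\preceq D_i\preceq O(\ell^2)w_iI$.*
4. *$\|B_iL\|_F\le5$, and $\Omega(\ell^{-1}C^{-4})I\preceq L^\top\big(\sum_iw_iB_i^\top B_i\big)L\preceq O(1)I$.*

*Proof of Lemma 3.2.* Part 1 follows from $\ell\sum_i\sigma_i^\ell\le\mathrm{tr}\,G\le2d$. Treating $\sigma\ge1/2$ and $\sigma<1/2$ separately gives

$$\sigma^{\ell-k}\le2^k(\nu_i+\sigma^\ell)\qquad(0\le k\le\ell).\tag{3.3}$$

With (3.2), this proves part 2 and the upper bound on $D_i$.

In an eigenbasis of $E$, the function $t\mapsto\|e^{t\Theta(\delta)}\widehat B_ie^{tE/2}\|_F^2$ is a nonnegative combination of exponentials. Since $\psi_i$ is convex and increasing, $\Psi^i$ is convex on every line through the origin. This gives the rest of part 3. Part 4 follows from parts 1 and 2, the bounds $I\preceq\mathbf C\preceq C^2I$, and $G\approx I$. ∎

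We will often use these consequences of part 4:

$$\max_i\|B_i\Delta\|^2+\sum_iw_i\|B_i\Delta\|^2=O(\|L^{-1}\Delta\|^2),\qquad \Big\|L^\top\sum_iB_i^\top u_i\Big\|^2=O\Big(\sum_i\frac{\|u_i\|^2}{w_i}\Big).\tag{3.4}$$

Taking $u_i=z_i$ shows that $\|L^\top\hat c\|\lesssim\sqrt d$.

**Lemma 3.3 (Duality gap).** *In a centered state, every feasible $x'$ satisfies*

$$0\le\sum_iw_i\sqrt{\frac{\det s_i(x')}{\det s_i(x)}}\le O(\ell d)+\hat c^\top(x'-x).$$

*Proof of Lemma 3.3.* Let $h=(\sum_iw_iB_i^\top B_i)^{-1}f$ and $\tilde z_i=z_i-w_iB_ih$. Then $\sum_iB_i^\top\tilde z_i=-\hat c$. Lemma 3.2 gives $\|B_ih\|\lesssim\alpha\beta$, so $\|\tilde z_i-z_i^\star\|\le w_i/2$.

The vector $q_i=\mathbf e-B_i(x'-x)$ lies in the cone, so $\|q_i\|\le q_{i1}+q_{i3}$. Hence

$$\langle\tilde z_i,q_i\rangle\ge\tfrac12w_i(q_{i1}+q_{i3})\ge w_i\sqrt{\det q_i}.$$

Here $\det q_i=\det s_i(x')/\det s_i(x)$. Summing over $i$ and using $\sum_i\langle\tilde z_i,\mathbf e\rangle=O(\ell d)$ proves the claim. ∎

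## 4 Joint Centering

Fix a centered state. This section computes how $(r_1,\dots,r_m,G)$ responds to a step and shows that the response is monotone.

### 4.1 Calculus for the Weights

**Lemma 4.1 (Stability).** *Replace each $\widehat B_i$ by $(I+S_i)\widehat B_i(I+E/2)$, with $E$ symmetric. Put*

$$a_i=\|S_i\|+\|\widehat B_iE\|_F,\qquad \eta_\infty=\max_i\|S_i\|+\|E\|,\qquad \eta_2=\Big(\sum_iw_i\|S_i\|^2\Big)^{1/2}+\|E\|_F,$$

*and suppose $\eta_\infty\le1/\ell$. Then $w_i$ and $z_i^\star$ change by at most $\ell^{O(1)}w_ia_i$. The matrix $G$ changes by at most $\ell^{O(1)}\eta_\infty$ in operator norm and $\ell^{O(1)}\eta_2$ in Frobenius norm. The parts of these changes that are linear in $(S,E)$ obey the same bounds. The remainders obey them with an extra factor $\eta_\infty$.*

*Proof of Lemma 4.1.* We have $a_i=O(\eta_\infty)$. Also $\sum_iw_i\|\widehat B_iE\|_F^2\le\mathrm{tr}(EGE)$, so $\sum_iw_ia_i^2=O(\eta_2^2)$.

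Each $\sigma_{ik}$ changes by $O(a_i)$, with nonlinear remainder $O(a_i^2)$. The quantities $w_i$, $\psi_i'(\sigma_i)$ and $z_i^\star$ are polynomials in the $\sigma_{ik}$. By (3.3), their first and second derivatives are at most $\ell^{O(1)}w_i$ over the relevant range. This proves the claims about blocks.

Writing $\sigma_i'$ for the new value of $\sigma_i$, the new $G$ is

$$(I+E/2)\Big(G+\sum_i\psi_i'(\sigma_i)\widehat B_i^\top Y_i\widehat B_i\Big)(I+E/2),\qquad I+Y_i=\frac{\psi_i'(\sigma_i')}{\psi_i'(\sigma_i)}(I+S_i)^\top(I+S_i).$$

Here $\|Y_i\|\le\ell^{O(1)}a_i$, with nonlinear remainder at most $\ell^{O(1)}a_i^2$. For any symmetric matrices $Y_i$, the inner sum has operator norm at most $2\max_i\|Y_i\|$. Its inner product with a symmetric $X$ is at most

$$\sum_i\psi_i'(\sigma_i)\|Y_i\|\sqrt{\sigma_i}\,\|\widehat B_iX\|_F\le O(\sqrt\ell)\Big(\sum_iw_i\|Y_i\|^2\Big)^{1/2}\mathrm{tr}(XGX)^{1/2},$$

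which bounds its Frobenius norm. Apply these two bounds to the linear parts and the remainders of the $Y_i$, and expand the product. ∎

**Lemma 4.2 (Response).** *Replace $x$ by $x+\Delta$, $L$ by $L(I+E/2)$, and $y_i$ by $y_i+T(s_i(x))^\top u_i$. Let $\delta_i=B_i\Delta$ and $\|\delta\|_w^2=\sum_iw_i\|\delta_i\|^2$. Suppose that $\|\delta_i\|$, $\|E\|$ and $\|u_i\|/w_i$ are at most $\beta$. Then*

$$r_i'-r_i=\frac{u_i-D_i\delta_i-\Psi^i_{\delta E}E}{w_i}+\mathcal N_i\delta_i+\mathrm{err}_i,$$

$$G'-G=\sum_i\big(\Psi^i_{E\delta}\delta_i+\Psi^i_{EE}E\big)+\mathcal N_0\delta+\mathrm{err}_0 .$$

*The linear maps $\mathcal N_i$ depend only on the state, and*

$$\|\mathcal N_i\delta_i\|\le\ell^{O(1)}\|\delta_i\|/C,\qquad\|\mathcal N_0\delta\|_F\le\ell^{O(1)}\|\delta\|_w/C,$$

$$\|\mathrm{err}_i\|\lesssim\beta\big(\|\delta_i\|+\|\widehat B_iE\|_F\big),\qquad\|\mathrm{err}_0\|_F\lesssim\beta\big(\|\delta\|_w+\|E\|_F\big).$$

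*Proof of Lemma 4.2.* The new $\widehat B_i$ has the form in Lemma 4.1, with

$$I+S_i=\det(\mathbf e-\delta_i)^{-1/\ell}\,\mathbf C\,T(\mathbf e-\delta_i)\,\mathbf C^{-1}.$$

By (3.1), $S_i=\Theta(\delta_i)+U_i/C+O(\|\delta_i\|^2)$, where $U_i$ is the strictly upper triangular part of the matrix displayed there.

We first identify the linear response to $\Theta(\delta_i)$ and $E$. The matrices $\Theta(\cdot)$ commute with one another, and $e^{E/2}e^Xe^{E/2}$ agrees with $e^{E+X}$ through second order. So the linear response of the gradients $z_i^\star$ and $G$ is given by the Hessians of the $\Psi^i$. The linear response to $U_i/C$ defines $\mathcal N_i$ and $\mathcal N_0$. Lemma 4.1 bounds these maps and all the remainders.

Next, $z_i'=T(\mathbf e-\delta_i)^{-\top}(z_i+u_i)$. Since $\|z_i-z_i^\star\|\le\beta w_i$, equation (3.1) gives

$$z_i'-z_i=u_i-\mathrm{diag}(z^\star_{i1},z^\star_{i1}I,z^\star_{i3})\,\delta_i$$

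up to an error $\lesssim\beta w_i\|\delta_i\|$. Subtract the change in $z_i^\star$. Dividing by $w_i$ instead of its new value contributes another error of the size allowed in $\mathrm{err}_i$. ∎

### 4.2 Monotonicity

A *direction* $v=(v_1,\dots,v_m;V)$ consists of block vectors and a symmetric matrix. Define inner products, with norms $|\cdot|_i$ and $\|\cdot\|_*$, by

$$\langle a,b\rangle_i=w_i\,a^\top D_i^{-1}b,\qquad\langle v,v'\rangle_*=\sum_iw_i\langle v_i,v_i'\rangle_i+\mathrm{tr}(VV').$$

The ideal step for $v$ is

$$\Delta_v=H^{-1}\sum_iw_iB_i^\top v_i,\qquad u_i=D_iB_i\Delta_v-w_iv_i,\qquad E=-V.$$

It leaves $f$ unchanged. Let $-\mathcal Jv$ be its linear effect on $(r_1,\dots,r_m;G)$, as given by Lemma 4.2 without the error terms.

**Lemma 4.3 (Monotonicity).** *For every direction $v$,*

$$\langle v,\mathcal Jv\rangle_*\ge\Omega(\ell^{-2})\|v\|_*^2,\qquad\|\mathcal Jv\|_*\lesssim\|v\|_*,\qquad|(\mathcal Jv)_i-v_i|_i\le\tfrac K8\|v\|_* .$$

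*Proof of Lemma 4.3.* Let $v^\circ=(v_1,\dots,v_m)$ and $\delta_i=B_i\Delta_v$. The vector $\Pi v^\circ=(D_i\delta_i/w_i)_i$ is the orthogonal projection of $v^\circ$ onto $\{(D_iB_i\Delta/w_i)_i:\Delta\in\mathbb R^d\}$. In particular, $\|\delta\|_w\le\|v^\circ\|_*$.

Put $k=(\Psi^i_{\delta E}V/w_i)_i$ and $b^2=\sum_i\langle V,\Psi^i_{EE}V\rangle$. Then $b^2\ge\mathrm{tr}(VGV)\ge\|V\|_F^2/2$.

By Lemma 3.2, $\Psi^i_{\delta\delta}\preceq(1-\eta)^2D_i$ for some $\eta=\Omega(\ell^{-2})$. The Hessian of $\Psi^i$ is positive semidefinite, so every block vector $a$ satisfies

$$\big(a^\top\Psi^i_{\delta E}V\big)^2\le(1-\eta)^2\,(a^\top D_ia)\,\langle V,\Psi^i_{EE}V\rangle .$$

It follows that $\|k\|_*\le(1-\eta)b$. Without the $\mathcal N$ terms, $\langle v,\mathcal Jv\rangle_*$ equals

$$\|v^\circ\|_*^2-\langle v^\circ+\Pi v^\circ,k\rangle_*+b^2\ \ge\ \|v^\circ\|_*^2-2(1-\eta)\|v^\circ\|_*b+b^2\ \ge\ \eta\big(\|v^\circ\|_*^2+b^2\big).$$

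The $\mathcal N$ terms contribute at most $\ell^{O(1)}\|v\|_*^2/C$ in absolute value. Choosing $c_1$ large proves the first claim.

The second claim follows from Lemma 4.1. For the third,

$$|(\mathcal Jv)_i-v_i|_i\le\ell^{O(1)}\big(\|V\|_F+\|\delta_i\|\big)\le\ell^{O(1)}C^2\|v\|_*$$

by Lemma 3.2(4). Choose $c_2$ large. ∎

## 5 Sampling Tools

Each block stores an *anchor*, which records its data at the time of its last *refresh*. Bars denote stored quantities, such as $\bar B_i$ and $\bar w_i$.

We use the matrix Bernstein inequality [Tro12]. A sum of independent centered $d\times d$ matrices or $d$-vectors, each of norm at most $b$ and with total variance at most $s^2$, has norm $O(s\sqrt\ell+b\ell)$ w.h.p. It also holds for sums with independent Poisson multiplicities, which are limits of Bernoulli sums.

A *sketch* $\Xi$ is a $d\times\Lambda$ matrix of independent Gaussians with mean zero and variance $1/\Lambda$. For a fixed matrix $X$, w.h.p. $\|X\Xi\|_F^2=(1\pm\beta^3)\|X\|_F^2$.

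**Lemma 5.1 (Chunk sampler).** *There is a data structure that processes a refresh of block $i$ in time $\widetilde O(dN_i)$ and supports the following query. Given a $d\times\widetilde O(1)$ matrix $Y$, it returns independent Poisson counts with means $\pi_j=\bar w_i\|\bar B_{[j]}Y\|_F^2$, in expected time $\widetilde O(d+d\sum_j\pi_j)$. For up to $e^{\ell/100}$ adaptive operations, it can be coupled with an exact sampler so that the two agree w.h.p.*

*Proof of Lemma 5.1.* Build a balanced binary tree on the chunks. Fix a normalized Gaussian matrix $\Omega$ with $O(\ell^3)$ rows and $n$ columns, and let $\Omega_j$ be the columns belonging to chunk $j$. Each node stores the sum of $\sqrt{\bar w_i}\,\Omega_j\bar B_{[j]}$ over the chunks below it. Updating one chunk takes $\widetilde O(d)$ time. For a query independent of $\Omega$, each node yields a $(1\pm1/\ell)$-estimate of the sum of its $\pi_j$, in time $\widetilde O(d)$.

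Let $\tilde\pi$ be the estimate at the root. Run a Poisson number of walks from the root, with mean $2\tilde\pi$, choosing each child in proportion to its estimate. A walk reaches leaf $j$ with a known probability $q_j$. The depth is at most $\ell/20$, so $2\tilde\pi q_j\ge\pi_j$. Compute $\pi_j$ exactly and accept with probability $\pi_j/(2\tilde\pi q_j)$. Whenever all estimates are accurate, the accepted counts have exactly the required distribution, which does not depend on $\Omega$.

Couple the execution with one that uses an exact sampler. The operations in that execution are independent of $\Omega$, so w.h.p. all their estimates are accurate. On this event the two executions agree. ∎

**Lemma 5.2 (Spectral estimates).** *Let $Q_i\succeq0$ be block diagonal over chunks and scalar on the middle rows, with $\|Q_i\|\lesssim\bar w_i$. Suppose $\|L^\top(\sum_i\bar w_i\bar B_i^\top\bar B_i)L\|\lesssim1$. In time $\widetilde O(d^2)$ we can find $S$ with $\widetilde O(d)$ rows such that w.h.p.*

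$$\Big\|L^\top\Big(S^\top S-\sum_i\bar B_i^\top Q_i\bar B_i\Big)L\Big\|\le\beta^3 .$$

*Proof of Lemma 5.2.* Let $\tau_j=\bar w_i\|\bar B_{[j]}L\Xi\|_F^2$ for a fresh sketch, so that $\sum_j\tau_j\lesssim d$. Draw counts with means $\Lambda\tau_j$. Each sample of chunk $j$ contributes the row $\xi^\top Q_{[j]}^{1/2}\bar B_{[j]}/\sqrt{\Lambda\tau_j}$, where $\xi$ is a fresh vector of random signs. This makes $S^\top S$ unbiased.

After multiplication by $L$, such a row always has squared norm $\lesssim d/\Lambda$. Its squared norm is $\lesssim1/\Lambda$ except with probability $e^{-2\ell}$. Discarding the exceptions has a negligible effect on the mean. Matrix Bernstein then gives error $\lesssim\Lambda^{-1/2}$. ∎

**Lemma 5.3 (Low-rank updates).** *Let $X$ be symmetric with $\|X\|\le\ell$, and suppose that $X$ can be applied to $k\le d$ vectors in time $\widetilde O(d^2k^{0.4})$. Let $V=a\sinh X$, where $0<a\le d^{-1/2}$ and $\|V\|_F\le2$. In expected time $\widetilde O(d^2)$ we can sample $\rho\in[1,\sqrt d]$ and a symmetric $E$, and compute $LE$, so that*

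$$\|\mathbb E[E]+\alpha V\|_F\le e^{-\ell},\qquad\mathbb E[\rho]\le\ell .$$

*Moreover, w.h.p. $\|E\|\lesssim\alpha$ and $\|E\|_F\lesssim\alpha\rho$.*

*Proof of Lemma 5.3.* Write $V=V_+-V_-$ with $V_\pm=ae^{\pm X}/2$. These matrices are positive definite, and $\|V_\pm\|_F\le3$. For $v>0$,

$$\int_0^1\varphi_t(v)^2\,dt=v,\qquad\text{where }\ \varphi_t(v)=\frac{v\sqrt{1+v}}{v+t}.$$

Draw $t$ uniformly from $(0,1)$. Put $\rho=\min\{\sqrt d,1/t\}$, $k=\lceil\rho^2\rceil$ and $F_\pm=\varphi_t(V_\pm)$. Let $W$ be a $d\times k$ matrix of independent centered Gaussians of variance $1/k$, and set

$$E=-\alpha\big(F_+WW^\top F_+-F_-WW^\top F_-\big).$$

Then $\mathbb E[E]=-\alpha V$. Since $\|F_\pm\|\le2$ and $\|F_\pm\|_F\le6\rho$, the standard Gaussian norm bound gives w.h.p.

$$\|F_\pm W\|\le\big(\|F_\pm\|_F+\|F_\pm\|(\sqrt k+\sqrt{2\ell})\big)/\sqrt k\lesssim1 .$$

As $E$ has rank at most $2k$, both norm bounds follow.

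To compute $F_\pm W$ we use polynomials. Uniformly in $t$, the functions $z\mapsto\varphi_t(ae^{\pm z}/2)$ are analytic and bounded by $e^\ell$ within distance $1$ of $[-\ell,\ell]$. Chebyshev interpolants of degree $O(\ell^2)$ therefore have error at most $e^{-3\ell}$ [Tre13, Theorem 8.2]. This error is the only source of bias.

Splitting into $k\times k$ products, the total cost is $\widetilde O(d^2k^{0.4})$. Finally, $\mathbb E[\rho]\le1+\log d$ and $\mathbb E[\rho^{0.8}]\le5$. ∎

## 6 The Interior Point Step

### 6.1 The Algorithm

A refresh of block $i$ computes $\bar T_i=T(s_i(x))$, $\bar B_i$, $\bar\chi_i$ and $z_i$ exactly. It estimates the three numbers $\sigma_{ik}$ with a fresh sketch, which is shared by all refreshes in that iteration. Substituting these estimates into the formulas of Section 3 gives $\bar w_i\ge\nu_i$, $\bar\psi_i'$, $\bar D_i$ and $\bar r_i$. The refresh also stores

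$$\gamma_i=\bar w_i^{-2}\,\bar D_i\,\nabla\phi(\bar r_i),\qquad g_i=\big(\bar w_i\,\gamma_i^\top\bar D_i^{-1}\gamma_i\big)^{1/2},\qquad\text{where }\phi(r)=\cosh(\lambda\|r\|).$$

> **Algorithm 1 (Step).**
>
> 1. Use Lemma 5.2 to obtain, in factored form,
> $$\widetilde H\approx\sum_i\bar B_i^\top\bar D_i\bar B_i,\qquad\widetilde G\approx L^\top\Big(\sum_i\bar\psi_i'\bar\chi_i^2\,\bar B_i^\top\mathbf C^2\bar B_i\Big)L .$$
> 2. For $\theta>0$, define
> $$\theta_i=\max\{\theta,g_i/K\},\qquad v_i=\gamma_i/\theta_i,\qquad V=(\lambda/\theta)\sinh\big(\lambda(\widetilde G-I)\big).$$
> Start with $\theta=\lambda\sqrt d$. Double $\theta$ until $\sum_i\bar w_ig_i^2/\theta_i^2+\|V\|_F^2\le1$, estimating the last term with a sketch.
> 3. Solve $\widetilde H\Delta=\alpha\sum_i\bar w_i\bar B_i^\top v_i-f$, up to an error $h$ in this equation with $\|L^\top h\|\le\alpha\beta^3$.
> 4. Sample $(\rho,E)$ by Lemma 5.3.
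> 5. With a fresh sketch $\Xi$, define implicitly
> $$\mu_{[j]}^2=\|v_{[j]}\|^2+\alpha^{-2}\big(\|\bar B_{[j]}\Delta\|^2+\|\bar B_{[j]}LE\Xi\|_F^2\big),\qquad\tau_j=\bar w_i\|\bar B_{[j]}L\Xi\|_F^2,$$
> $$\pi_j=\Lambda\Big(\tau_j+\frac\rho{\sqrt d}+\frac N{\rho\sqrt d}\,\bar w_i\mu_{[j]}^2\Big),\qquad u_i=\bar D_i\bar B_i\Delta-\alpha\bar w_iv_i .$$
> Draw independent Poisson counts $X_j$ with means $\pi_j$, and put $\tilde u_{[j]}=(X_j/\pi_j)\,u_{[j]}$.
> 6. Set $x\leftarrow x+\Delta$, $L\leftarrow L(I+E/2)$ and $y_i\leftarrow y_i+\bar T_i^\top\tilde u_i$. Update $f$ exactly.
> 7. Draw a second set of counts with means $\pi_j$. Each sample in block $i$ independently triggers a refresh of that block with probability $1/N_i$.

We measure centrality by the potential

$$\Phi=\sum_i\phi(r_i)+\mathrm{tr}\cosh\big(\lambda(G-I)\big).$$

Call the anchors *accurate* if the following are all $\lesssim\beta^3$: the norms $\|T(s_i(x))\bar T_i^{-1}-I\|$ and $\|\bar r_i-r_i\|$, and the relative errors of $\bar\chi_i$, $\bar w_i$, $\bar\psi_i'$ and $\bar D_i$.

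For the rest of this section, we assume that every step so far, including the current one, began from a centered state with $\Phi\le e^{\ell/10}$ and accurate anchors. In particular, Lemmas 5.2 and 5.3 apply.

Call nonnegative numbers $(a_1,\dots,a_m;a_0)$ *moderate* if $\max_ia_i\lesssim1$ and $a_0^2+\sum_{i\ge1}w_ia_i^2\lesssim1$. A direction is moderate if $(\|v_1\|,\dots,\|v_m\|;\|V\|_F)$ is. Let $\mu_i^2$ be the sum of $\mu_{[j]}^2$ over the chunks of block $i$.

### 6.2 Facts about the Iterates

**Lemma 6.1.** *The following hold w.h.p.*

1. *The direction $v$ is moderate, $\|v\|_*\le2$, and $\|L^{-1}(\Delta-\alpha\Delta_v)\|\lesssim\alpha\beta$.*
2. *We have $\mu_i\lesssim1$, $\sum_iw_i\mu_i^2\lesssim\rho^2$, $\|\tilde u_i\|\lesssim\alpha w_i$, and $\|B_i\Delta\|+\|\widehat B_iE\|_F+\|u_i\|/w_i\lesssim\alpha\mu_i$.*
3. *After the step, $\|L^\top f\|\le\alpha\beta/2$.*
4. *After the step, the anchors are accurate.*

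*Proof of Lemma 6.1.* **Part 1.** Line 2 gives $|v_i|_i\le2K$ and $\|v\|_*\le2$. Accuracy of the anchors gives $\|L^\top(\widetilde H-H)L\|\lesssim\beta^3$. By (3.4), the right side in line 3 differs from $\alpha H\Delta_v$ by a vector whose image under $L^\top$ has norm $\lesssim\alpha\beta$. Lemma 3.2(4) gives the claim, and also $\|L^{-1}\Delta\|\lesssim\alpha$.

**Part 2.** All claims except the one about $\tilde u_i$ follow from part 1, (3.4), Lemma 5.3 and the sketch guarantee. Since $\bar w_i\ge dN_i/N$, the AM–GM inequality gives

$$\pi_j\ge\Lambda\sqrt{N_i}\,\mu_{[j]}.\tag{6.1}$$

Also $\|u_{[j]}\|\lesssim\alpha\bar w_i\mu_{[j]}$. So one sample contributes at most some $b\lesssim\alpha\bar w_i/(\Lambda\sqrt{N_i})$ to $\|\tilde u_{[j]}\|$.

Over consecutive steps in which block $i$ keeps its anchor, $\exp\big(b^{-1}\sum(\|\tilde u_{[j]}\|-2\|u_{[j]}\|)\big)$ is a supermartingale. Hence w.h.p. $\sum\|\tilde u_{[j]}\|\le2\sum\|u_{[j]}\|+\ell b$. Minkowski's inequality over the $N_i$ chunks gives

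$$\Big\|\sum_{\rm steps}\tilde u_i\Big\|\le2\sum_{\rm steps}\|u_i\|+\alpha\bar w_i .\tag{6.2}$$

The case of a single step completes part 2.

**Part 3.** The new residual equals

$$\Big(\sum_i\bar B_i^\top\bar D_i\bar B_i-\widetilde H\Big)\Delta+h+\sum_j\bar B_{[j]}^\top(\tilde u_{[j]}-u_{[j]}).$$

After multiplication by $L^\top$, the first two terms have norm $\lesssim\alpha\beta^3$. For the last term, note that $\|L^\top\bar B_{[j]}^\top u_{[j]}\|^2\le2\tau_j\|u_{[j]}\|^2/\bar w_i$. Also $\pi_j\ge\Lambda(\tau_j+\bar w_i\mu_{[j]}^2)$, because $N\ge d\ge\rho\sqrt d$. So each sample has norm $\lesssim\alpha/\Lambda$, and the total variance is at most $2\Lambda^{-1}\sum_i\|u_i\|^2/\bar w_i\lesssim\alpha^2/\Lambda$. Bernstein's inequality bounds this term by $\alpha\beta^3$. Updating $L$ changes the norm by a factor of at most $2$.

**Part 4.** The number of samples that trigger a refresh of block $i$ is Poisson, with mean at least

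$$\Lambda\big(\rho/\sqrt d+\sqrt d\,\mu_i^2/\rho\big)\ge\Lambda\mu_i .$$

So the probability that a given anchor survives while $\sum_{\rm steps}\mu_i$ exceeds $1$ is at most $e^{-\Lambda}$. Thus w.h.p. every surviving anchor, recorded at $(\bar x,\bar L)$, satisfies

$$\|\bar B_i(x-\bar x)\|\le\alpha,\qquad\|\bar B_i(L-\bar L)\|_F\le\alpha,\qquad\Big\|\sum_{\rm steps}\tilde u_i\Big\|\lesssim\alpha\bar w_i .$$

The last bound uses (6.2). By (3.1), each $\sigma_{ik}$ has moved by $\lesssim\alpha$ since the refresh, and $z_i$ has moved by $\lesssim\alpha\bar w_i$. The original sketch error was $O(\beta^3)$. By (3.3), these additive errors in the $\sigma_{ik}$ give relative errors $\lesssim\beta^3$ in the stored weights, and an error $\lesssim\beta^3$ in $\bar r_i$. The bounds refer only to the last refresh, so errors do not accumulate across refreshes. ∎

### 6.3 The Potential

**Lemma 6.2.** *Let $\mathcal E$ be the event that all the high-probability statements for this step hold, and let $\Phi'$ be the new potential. On $\mathcal E$ we have $\Phi'\le2\Phi$. Moreover, $\mathbb E[\Phi'\mathbf 1_{\mathcal E}]\le\Phi+M$.*

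*Proof of Lemma 6.2.* On $\mathcal E$, Lemmas 4.1, 4.2 and 6.1 give $\|r_i'-r_i\|\lesssim\alpha$ and $\|G'-G\|\lesssim\alpha$. Since $\lambda\alpha=\beta^2$, the first claim follows.

For the second, condition on a successful outcome of lines 1–3. Write

$$\Phi_i=\phi(r_i),\qquad\Phi_0=\|\cosh(\lambda(G-I))\|_F,\qquad Z=\theta+\sum_iw_i(\theta_i-\theta).$$

We show that the ideal step gains about $\alpha Z$, and that every error is smaller by a factor $\beta$.

**The observed gradient.** We have $\|\nabla^2\phi\|\le\lambda^2\phi$. For symmetric $X$ and $Y$, Duhamel's formula and Hölder's inequality give

$$\|e^X-e^Y\|_F\le\|X-Y\|\max\{\|e^X\|_F,\|e^Y\|_F\}.$$

The observations $\bar r_i$ and $\widetilde G$ have error $\lesssim\beta^3=\beta/\lambda$. Therefore

$$\big\|\nabla_{r_i}\Phi-\theta_iw_i^2D_i^{-1}v_i\big\|\lesssim\beta\lambda\Phi_i,\qquad\|\nabla_G\Phi-\theta V\|_F\lesssim\beta\lambda\Phi_0 .\tag{6.3}$$

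Using $\cosh\le1+|\sinh|$, we obtain $\lambda\Phi_i\lesssim\lambda+\theta_iw_i\|v_i\|$ and $\lambda\Phi_0\lesssim\theta$. Split $\theta_i$ as $\theta+(\theta_i-\theta)$. Apply Cauchy–Schwarz to the first part and the maximum bound to the second. For every moderate family this gives

$$\lambda\sum_{i\ge0}\Phi_ia_i\lesssim Z+\lambda M.\tag{6.4}$$

**The gain.** By Lemma 4.3, $\mathcal Jv$ is moderate. So (6.3) and (6.4) show that the derivative of $\Phi$ along $\mathcal Jv$ equals

$$\theta\langle v,\mathcal Jv\rangle_*+\sum_iw_i(\theta_i-\theta)\langle v_i,(\mathcal Jv)_i\rangle_i\tag{6.5}$$

up to an error $\lesssim\beta(Z+\lambda M)$.

Halving $\theta$ at most doubles the norm of $v$. Hence either $\theta=\lambda\sqrt d$ or $\|v\|_*\ge1/4$. If $\theta_i>\theta$, then $|v_i|_i\ge K/2$, while $|(\mathcal Jv)_i-v_i|_i\le K/4$. In that case $\langle v_i,(\mathcal Jv)_i\rangle_i\ge1$. By Lemma 4.3, the expression (6.5) is at least

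$$\Omega(\ell^{-2})\,(Z-\lambda\sqrt d).$$

**First-order errors.** Apply Lemma 4.2 with the dual increment $T(s_i(x))^{-\top}\bar T_i^\top\tilde u_i$. The linear terms have second moments $\widetilde O(M^{O(1)})$, and $\Phi\le e^{\ell/10}$. By Cauchy–Schwarz, dropping $\mathbf 1_{\mathcal E}$ from these terms changes their expected contribution to the potential by less than $1$.

We have $\mathbb E[\tilde u_i]=u_i$, and $\mathbb E[E]=-\alpha V$ up to $e^{-\ell}$. By Lemma 6.1(1), (3.4) and accuracy of the anchors, the expected linear response is $-\alpha\mathcal Jv$ plus $\alpha\beta$ times a moderate direction.

The family $\big((\mathbb E[\mu_i\mathbf 1_{\mathcal E}])_i;\mathbb E[\rho]\big)$ is moderate, by Lemma 6.1(2), Minkowski's inequality and $\mathbb E[\rho]\le\ell$. So the expected remainders in Lemma 4.2 are also $\alpha\beta$ times a moderate family. By (6.4), all these errors together contribute $\lesssim\alpha\beta(Z+\lambda M)$.

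**Second-order terms.** By Taylor's theorem and the Golden–Thompson inequality, the second-order contribution is at most

$$O(\lambda^2)\Big(\sum_{i\ge1}\Phi_i\|r_i'-r_i\|^2+\Phi_0\|G'-G\|\,\|G'-G\|_F\Big).$$

Given the rates $\pi_j$, inequality (6.1) yields

$$\mathbb E\|\tilde u_i\|^2=\sum_j\|u_{[j]}\|^2(1+1/\pi_j)\lesssim\alpha^2w_i^2\Big(\mu_i^2+\frac1{\sqrt{N_i}}\sum_j\mu_{[j]}\Big)\lesssim\alpha^2w_i^2\mu_i .$$

Thus $\mathbb E[\|r_i'-r_i\|^2\mathbf 1_{\mathcal E}]$ is $\alpha^2$ times a moderate family. On $\mathcal E$ we also have $\|G'-G\|\,\|G'-G\|_F\lesssim\alpha^2\rho$. By (6.4), the expected second-order contribution is $\lesssim\lambda\alpha^2(Z+\lambda M)=\alpha\beta^2(Z+\lambda M)$.

Collecting terms, there is a $P\lesssim1$ with

$$\mathbb E[\Phi'\mathbf 1_{\mathcal E}]\le\Phi-\Omega(\alpha\ell^{-2})(Z-\lambda\sqrt d)+P\alpha\beta(Z+\lambda M)+1 .$$

For large $c_3$, the coefficient of $Z$ is negative and the remaining added terms total at most $M$. ∎

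### 6.4 The Cost of a Step

**Lemma 6.3.** *Algorithm 1 takes expected time $\widetilde O(d^2+N\sqrt d)$.*

*Proof of Lemma 6.3.* Lines 1 and 4 cost $\widetilde O(d^2)$ by Lemmas 5.2 and 5.3. Line 2 makes $O(\ell)$ doublings. Each costs $\widetilde O(N+d^2)$, using a Taylor polynomial for $\sinh$.

For line 3, keep the blocks in a balanced search tree ordered by $g_i$. Each node stores subtree sums of $\bar w_i\bar B_i^\top\gamma_i$ and, over blocks with $g_i>0$, of $\bar w_i\bar B_i^\top\gamma_i/g_i$. Splitting at $g_i=K\theta$ gives the right side in time $\widetilde O(d)$. The matrix $L^\top\widetilde HL$ has condition number $\lesssim1$, so conjugate gradients solves the system in time $\widetilde O(d^2)$.

For lines 5–7, the terms of $\pi_j$ that involve $\bar B_{[j]}$ are sampled by Lemma 5.1. The other terms can be listed in time $O(N)$ from the stored norms $\|\gamma_{[j]}\|$. By Lemma 6.1,

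$$\sum_j\pi_j=\widetilde O(d+\rho N/\sqrt d).$$

We store $y_i$ as $\bar T_i^{-\top}y_i$, so processing one sample costs $\widetilde O(d)$. Once $L$ has been multiplied by the shared sketch, a refresh costs $\widetilde O(dN_i)$. This is again $\widetilde O(d)$ per sample in expectation. The bound $\mathbb E[\rho]\le\ell$ completes the proof. ∎

## 7 Proofs of the Main Theorems

### 7.1 Second-Order Cone Programming

*Proof of Theorem 2.* Translate so that $x_0=0$, and assume $c\ne0$. Add a variable $\zeta$ and two blocks, with slacks

$$(\zeta,R^{-1}x,1)\qquad\text{and}\qquad(\kappa^2-\zeta,1).$$

The new feasible set projects onto $\mathcal F$. From now on $d$ includes $\zeta$. Put $\widehat R=\mathrm{diag}(R,1)$.

**Initialization.** Start at $x_{\rm init}=(0,\zeta_0)$, where $\zeta_0=\beta^3/d$, and take

$$L=a\cdot\mathrm{diag}\big(\sqrt{\zeta_0}\,R/C,\ \zeta_0\big).$$

The first new block then has $\widehat B^\top\widehat B=a^2I$ and $\sigma=a^2d$. By bisection on $\sigma\in(0,2]$, choose $a$ so that $\sigma\psi'(\sigma)=(1\pm\beta^3)d$ for this block. Its contribution to $G$ is $(1\pm\beta^3)I$. Give it $z=z^\star$.

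Every other block satisfies its constraint at $x_{\rm init}\pm\widehat Rh$ for all $\|h\|\le1$. Thus both vectors $\mathbf e\pm B_i\widehat Rh$ lie in the cone, which implies $\|B_i\widehat R\|\le2$. Hence $\sigma_i\lesssim\zeta_0$, and these blocks together contribute $\lesssim d\zeta_0=\beta^3$ to $G$. Give them $z_i=\nu_i\mathbf e$, so that $\|r_i\|\lesssim\beta^3$.

Set $\hat c=-\sum_iB_i^\top z_i$ and refresh all blocks. The state is centered, $\Phi=O(M)$, and $\|\widehat R^\top\hat c\|=\widetilde O(d^2)$. This takes time $\widetilde O(Nd+d^\omega)$.

**Following the path.** In a centered state, $\|B_iL\|\le5$ for every $i$, so $x+L\mathbb B/10$ is feasible. It follows that $\|\widehat R^{-1}L\|=O(\kappa^2)$.

Let $\eta=\alpha\beta^2/\sqrt d$. We alternate Algorithm 1 with updates to $\hat c$, in three stages.

1. Multiply $\hat c$ by $1-\eta$ until $\|\widehat R^\top\hat c\|\le\alpha\beta^2/\kappa^2$.
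2. Replace $\hat c$ by $t\,(c,0)$, where $t\|R^\top c\|=\alpha\beta^2/\kappa^2$.
3. Multiply $t$ by $1+\eta$ until $t\|R^\top c\|\ge\ell^2d/\varepsilon$.

There are $\widetilde O(\sqrt d)$ updates. Each changes $L^\top f$ by at most $\alpha\beta/2$. In stages 1 and 3 this follows from $\|L^\top\hat c\|\lesssim\sqrt d$, and in stage 2 from the bound on $\widehat R^{-1}L$. The updates do not affect $\Phi$.

**The invariants.** Stop the process if a high-probability event fails or if $\Phi>e^{\ell/10}$. By Lemma 6.2 and the maximal inequality for nonnegative supermartingales, the second happens first with probability at most $\widetilde O(M\sqrt d)e^{-\ell/10}$.

Before stopping, $\|r_i\|$ and $\|G-I\|$ are at most $\ell/\lambda\le\beta$. Lemma 6.1 maintains the residual bound and the anchors. It also maintains strict feasibility, since $\|B_i\Delta\|\lesssim\alpha$.

It remains to control $\chi_i$. One step changes it by a factor close to $1$, so it suffices to show that every centered state on our path has $\chi_i\in[1/2,2]$.

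For the upper bound, apply Lemma 3.3 with $x'=x_{\rm init}$. Along the path $|\hat c^\top(x'-x)|=\widetilde O(M^{O(1)})$, so $\chi_i^{\ell/2}\le e^{\ell/100}$.

For the lower bound, work in the coordinates given by $\widehat R$. The feasible set lies between balls of radii $\zeta_0/2$ and $2\kappa^2$ around $x_{\rm init}$. With $\kappa'=4\kappa^2/\zeta_0$, the point $x_{\rm init}-(x-x_{\rm init})/\kappa'$ is therefore feasible. So $(1+\kappa')s_i(x_{\rm init})-s_i(x)$ lies in the cone. Since $\det$ is monotone on the cone, $\chi_i^\ell\ge(1+\kappa')^{-2}\ge e^{-\ell/100}$.

**Conclusion.** At the end, Lemma 3.3 bounds the suboptimality by $O(\ell d)/t\le\varepsilon\|R^\top c\|$. By Lemma 6.3, the expected time is

$$\widetilde O\big(\sqrt d\,(d^2+N\sqrt d)\big)=\widetilde O\big(\mathrm{nnz}(A)+md+d^{2.5}\big).$$

Cut off each run at ten times this bound, repeat $O(\log M)$ times, and return the best feasible output. ∎

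### 7.2 Robust Regression

*Proof of Theorem 1.* Apply a sparse subspace embedding [NN13] to $[A\mid b]$. In time $\widetilde O(\mathrm{nnz}(A)+d^\omega)$, this lets us restrict to a column basis of $A$. It also gives $x_0$ and $R_0$ with

$$\|Ax_0-b\|^2\le2\min_x\|Ax-b\|^2,\qquad\tfrac12\|h\|\le\|AR_0h\|\le\|h\|\quad\text{for all }h.$$

Let $F=\|Ax_0-b\|^2/2$. If $F=0$, return $x_0$. Otherwise, minimize $\tau$ subject to

$$\|A_{S_i}x-b_{S_i}\|^2\le2\tau\quad(i\in[m]),\qquad\tau\le4F.$$

The optimum $\tau^\star$ lies in $[F/(2m),F]$. The hypotheses of Theorem 2 hold with center $(x_0,3F)$, matrix $R=\mathrm{diag}(0.4\sqrt{2F}\,R_0,\,F)$ and $\kappa=O(\sqrt m)$. Indeed, on the inner ellipsoid $\|Ax-b\|^2/2\le1.96F<\tau\le4F$. Conversely, every feasible point has $\|Ax-b\|^2\le8mF$ and $0\le\tau\le4F$.

Here $\|R^\top c\|=F$. Theorem 2 with accuracy $\varepsilon/(2m)$ returns a feasible point with $\tau\le(1+\varepsilon)\tau^\star$. Its $x$ component is a $(1+\varepsilon)$-approximate minimizer of (1.1). ∎

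## References

[BLL+21] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. STOC 2021.

[BLN+20] J. van den Brand, Y. T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song, D. Wang. Bipartite matching in nearly-linear time on moderately dense graphs. FOCS 2020.

[BLSS20] J. van den Brand, Y. T. Lee, A. Sidford, Z. Song. Solving tall dense linear programs in nearly linear time. STOC 2020.

[CLS19] M. B. Cohen, Y. T. Lee, Z. Song. Solving linear programs in the current matrix multiplication time. STOC 2019.

[CW13] K. L. Clarkson, D. P. Woodruff. Low rank approximation and regression in input sparsity time. STOC 2013.

[DLY21] S. Dong, Y. T. Lee, G. Ye. A nearly-linear time algorithm for linear programs with small treewidth. STOC 2021.

[JLLS23] A. Jambulapati, J. R. Lee, Y. P. Liu, A. Sidford. Sparsifying sums of norms. FOCS 2023.

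[JLSW20] H. Jiang, Y. T. Lee, Z. Song, S. C. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. STOC 2020.

[LPT+25] Y. P. Liu, R. Peng, C. Tang, A. Weng, J. Yang. Adaptive matrix sparsification and applications to empirical risk minimization. arXiv preprint, 2025.

[LS19] Y. T. Lee, A. Sidford. Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves. arXiv:1910.08033.

[LSZ19] Y. T. Lee, Z. Song, Q. Zhang. Solving empirical risk minimization in the current matrix multiplication time. COLT 2019.

[MO25] N. S. Manoj, M. Ovsiankin. The change-of-measure method, block Lewis weights, and approximating matrix block norms. SODA 2025.

[MP26] N. S. Manoj, K. K. Patel. Distributionally robust linear regression with block Lewis weights. arXiv:2607.00252.

[NN13] J. Nelson, H. L. Nguyễn. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. FOCS 2013.

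[NN94] Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[SZ26] Z. Song, R. Zhang. A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757.

[Tre13] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 2012.
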